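# Typical Size of the Peak in Stable Linear Difference Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar difference equations of order $n$ whose real coefficients are drawn uniformly from the set where all characteristic roots have modulus less than $\rho$, with $1/2\le\rho\le1$. The largest peak over this set is exponential in $n$, and is infinite for $\rho=1$. Put $L=\min\{n,1/(1-\rho)\}$. First, we prove that, with probability tending to one as $L\to\infty$, the peak over all initial conditions in the unit cube equals $L$ up to powers of $\log L$. The mean peak has the same order, and for fixed $\rho<1$ it is bounded in $n$. Second, uniformly random initial conditions give a peak of order $\sqrt L$, again up to logarithms and with probability tending to one. For $\rho<1$ we also bound the mean response to bounded noise independently of $n$. Third, for fixed $n\ge3$ and $\rho=1$, the probability of a peak above $y$ has exact order $y^{-3}\log y$.

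## 1. Introduction

Stability of a linear difference equation does not say how large its solutions become before they decay. These transient deviations, or *peaks*, limit the validity of linearized models and appear in momentum methods of optimization [3].

Polyak, Shcherbakov and Smirnov [1] computed peaks for equal roots and bounded them for real roots. They singled out lower bounds, complex roots, and estimates for whole classes of equations as open problems. Their conjecture that equal roots are the worst configuration in a disc was proved by Ostrovskii and Shcherbakov [2]. Hence the largest peak for roots in the disc of radius $\rho$ is known, and it is at least $(1+\rho)^n-1$. For a given system, upper bounds can be computed from matrix inequalities [4].

The extremal equation is very special, so these results do not tell us whether huge peaks are the rule or the exception. Shcherbakov and Dabbene [5] considered random stable equations and found that some peak occurs with probability close to one already at low orders. We know of no result on how its typical size grows with the order or depends on the stability margin.

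This paper determines that size for the uniform distribution, up to logarithmic factors. It is $\min\{n,1/(1-\rho)\}$. Thus, in the sense of volume, peaks are almost unavoidable when this quantity is large, but they grow only about linearly in it.

Our starting point is the known independence of the reflection coefficients of a uniformly distributed stable polynomial [6, 7]. The complex analogue of this model is related to random unitary matrices and critical multiplicative chaos [9]. For that analogue with $\rho=1$, the maximum modulus estimates of [8] already imply a lower bound of our type, and individual coefficients of the related polynomials are studied in [10, 11]. The main difficulty here is the upper bound. It involves a polynomial and its reciprocal together, and it must hold at all times, although some roots are extremely close to the circle.

We borrow three ideas. Conditional variances are controlled by Parseval's identity, as in [10, 12]. Oscillating terms are summed by parts, as in [13]. The lower bound uses a version of the truncated derivative martingale; see [14].

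We use the following notation. For a function $F$ on the unit circle, $\hat F(k)$ are its Fourier coefficients, $\|F\|_2^2=\sum|\hat F(k)|^2$, and $\|F\|_*=\sup_k|\hat F(k)|$. For a power series,
$$\|F\|_{1,s}=\sum|\hat F(k)|s^k,\qquad \|F\|_{2,s}^2=\sum|\hat F(k)|^2s^{2k}.$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Section 3.

## 2. Typical deviations of solutions

### 2.1. Formulation of the problem

Consider the equation
$$x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k\ge n,\tag{1}$$
with initial conditions $x^{(0)}=(x_0,\dots,x_{n-1})$ and characteristic polynomial $p(\lambda)=\lambda^n+a_1\lambda^{n-1}+\dots+a_n$. Define the peaks
$$\eta(x^{(0)})=\sup_{k\ge n}|x_k|,\qquad \eta=\max_{\|x^{(0)}\|_\infty\le1}\eta(x^{(0)}).$$
Let $\mathcal S_n(\rho)$ be the bounded open set of $a\in\mathbb R^n$ for which all roots of $p$ have modulus less than $\rho$. Throughout Section 2,
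$$n\ge2,\qquad \tfrac12\le\rho\le1,\qquad L=\min\Big\{n,\frac1{1-\rho}\Big\},$$
and $a$ is uniformly distributed on $\mathcal S_n(\rho)$.

**Theorem 2.1.** *The limits below hold as $L\to\infty$, uniformly in $n$ and $\rho$.*

*(a) For the worst initial conditions,*
$$\mathbf P\big\{L\log^{-5}L\le\eta\le L\log^5L\big\}\to1,\qquad \mathbf E\,\eta\le CL\log^{9/2}L.$$

*(b) If $x^{(0)}$ is uniform on $[-1,1]^n$ and independent of $a$, then*
$$\mathbf P\big\{\sqrt L\,\log^{-1}L\le\eta(x^{(0)})\le\sqrt L\,\log^6L\big\}\to1.$$

*(c) If $x^{(0)}=(0,\dots,0,1)$, then $\mathbf E\,\eta(x^{(0)})\le C\log^{5/2}L$.*

We make three comments before the proof.

First, for fixed $\rho<1$ the mean peak is bounded in $n$. The worst *second-order* equation has a peak close to $2/(\mathrm e(1-\rho))$ as $\rho\to1$ [1]. Up to logarithms, a typical equation of any order $n\ge1/(1-\rho)$ has the same peak.

Second, $\max\{1,\eta\}=\sup_k\|A^k\|_\infty$ for the companion matrix $A$, so (a) is a two-sided estimate for powers of stable companion matrices. The lower bound will be proved for $\sum|a_j|$, the largest possible first step. This sum therefore typically determines the whole peak up to logarithms.

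Third, the choice of distribution matters. If $n/2$ conjugate pairs of roots are drawn independently and uniformly from the unit disc, then $\log p(1)$ is a sum of independent centered variables. By the central limit theorem, $\eta\ge p(1)-1$ then exceeds $\mathrm e^{\sqrt n}$ with probability bounded away from zero.

The proof of the theorem occupies Sections 2.2–2.6.

### 2.2. Reflection coefficients: A closed-form solution

Given $r_1,r_2,\ldots\in(-1,1)$, put $q_0=p_0=1$ and
$$\binom{q_m}{p_m}=T_m(z)\binom{q_{m-1}}{p_{m-1}},\qquad T_m(z)=\begin{pmatrix}1&r_mz\\ r_m&z\end{pmatrix}.$$
Then $p_m(z)=z^mq_m(1/z)$. By the Schur–Cohn criterion, $(r_1,\dots,r_n)\mapsto p_n$ is a bijection from $(-1,1)^n$ onto $\mathcal S_n(1)$. The Jacobian of step $m$ is
$$\det(I+r_mJ)=(1+r_m)^{\lfloor m/2\rfloor}(1-r_m)^{\lfloor(m-1)/2\rfloor},$$
where $J$ is the reversal matrix of size $m-1$.

We take the $r_m$ independent, with densities proportional to these factors. Then $p_n$ is uniform on $\mathcal S_n(1)$ [6, 7], and by scaling we may set
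$$1+a_1z+\dots+a_nz^n=q_n(\rho z).$$

The variable $r_m^2$ has the beta distribution with parameters $1/2$ and $\lfloor(m+1)/2\rfloor$. Direct integration gives, for $\nu\ge1$,
$$\mathbf Er_m=\frac{1+(-1)^m}{2(m+1)},\qquad \frac1{m+2}\le\mathbf Er_m^2\le\frac1m,\qquad \mathbf E|r_m|^\nu\le\Big(\frac{C\nu}m\Big)^{\nu/2}.\tag{2}$$
For $m>m_0:=256$ we also have
$$\mathbf E(1-r_m^2)^{-1}=1+\frac1m+O(m^{-2}),\qquad \mathbf E(1-|r_m|)^{-100}\le C.\tag{3}$$
Write $\mathbf E_m$ for expectation given $r_1,\dots,r_m$, and put
$$\bar{\mathbf E}=\mathbf E_{m_0},\qquad \kappa=\prod_{i\le m_0}(1-r_i^2)^{-1/2}.$$
The densities are bounded, so $\mathbf E\kappa<\infty$.

The functions $b_m=zp_{m-1}/q_{m-1}$ are finite Blaschke products vanishing at zero. They satisfy
$$q_m=q_{m-1}(1+r_mb_m),\qquad b_{m+1}=z\,\frac{b_m+r_m}{1+r_mb_m}.\tag{4}$$
We shall also use the Bernstein–Szegő identity [15, Sections 1.5 and 1.7]:
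$$\|p_{l-1}/q_m\|_2^2=\prod_{i=l}^m(1-r_i^2)^{-1},\qquad 1\le l\le m+1.\tag{5}$$

Define
$$K_m(z,w)=\frac{q_m(z)-q_m(w)}{(z-w)\,q_m(w)},\qquad K_n(z,w)=\sum_{j=0}^{n-1}\sum_{t\ge0}K_{j,t}z^jw^t.$$
Taking generating functions in (1) gives
$$x_{n+t}=-\sum_{j=0}^{n-1}\rho^{j+t+1}K_{j,t}\,x_{n-1-j}.\tag{6}$$

To separate the two variables, put
$$\binom{Q_{l,m}}{R_{l,m}}=T_m(z)\cdots T_{l+1}(z)\binom{r_l}{1},\qquad 1\le l\le m.$$
Since $T_l(z)-T_l(w)=(z-w)(r_l,1)^\top(0,1)$, telescoping the matrix product yields
$$K_m(z,w)=\sum_{l=1}^mQ_{l,m}(z)\,\frac{p_{l-1}(w)}{q_m(w)}.\tag{7}$$
The first factor in each term acts on the initial conditions, and the second carries the dependence on time.

### 2.3. Doubling the order: The basic estimate

The next lemma is used for both the upper and the lower bounds.

**Lemma 2.2.** *Let $m_0\le N\le N'\le2N$, and let $\alpha,\beta\in\mathbb C$ have modulus at most $2$. Let $F_N$ and $b_{N+1}$ be bounded measurable functions on the unit circle, determined by $r_1,\dots,r_N$, with $|b_{N+1}|=1$. Continue $b_m$ by (4), and put*
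$$F_m=F_{m-1}\varphi_m,\qquad \varphi_m=(1+r_mb_m)^\alpha(1+r_m\bar b_m)^\beta,$$
*with principal branches. Then $\Delta=F_{N'}-(N'/N)^{\alpha\beta}F_N$ satisfies:*

*(a) $|\mathbf E_N\Delta(z)|\le C\big(N^{-1/2}+(N|\sin\theta|)^{-1}\big)|F_N(z)|$ for $z=\mathrm e^{i\theta}\ne\pm1$;*

*(b) $\mathbf E_N|\hat\Delta(0)|^2\le CN^{-1}\|F_N\|_2^2$;*

*(c) $\mathbf E_N\|\Delta\|_*^2\le CN^{-1}\log^3N\,\|F_N\|_2^2$.*

*Proof.* Put $\xi_m=r_m-\mathbf Er_m$ and expand $\varphi_m$ to second order in $r_m$. Even for $|\alpha|,|\beta|\le4$, the remainder is at most $C|r_m|^3(1-|r_m|)^{-11}$. By (2) and (3),
$$\varphi_m=\Big(\frac m{m-1}\Big)^{\alpha\beta}+\xi_m(\alpha b_m+\beta\bar b_m)+\sum_{j=\pm1,\pm2}c_{m,j}b_m^j+e_m.$$
Here $c_{m,\pm1}$ are bounded constant multiples of $(1+(-1)^m)/m$, the $c_{m,\pm2}$ are bounded constant multiples of $1/m$, and
$$|\mathbf E_{m-1}e_m|\le Cm^{-3/2},\qquad \mathbf E_{m-1}|e_m|^2\le Cm^{-2}.$$
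In particular,
$$|\mathbf E_{m-1}\varphi_m-1|+\mathbf E_{m-1}|\varphi_m-1|^2\le C/m,\tag{8}$$
so $\mathbf E_N|F_m|^2\le C|F_N|^2$ pointwise for $m\le N'$.

Put $G_m^j=F_m(z^{-m-1}b_{m+1})^j$. Then $|G_m^j|=|F_m|$. By (4), $G_m^j$ obeys the same recursion as $F_m$ with exponents $(\alpha-j,\beta+j)$, so (8) applies to it too. With $w_m=(N'/m)^{\alpha\beta}$, telescoping gives
$$\Delta=\sum_{m=N+1}^{N'}w_m\Big[\xi_m\big(\alpha z^mG_{m-1}^1+\beta z^{-m}G_{m-1}^{-1}\big)+\sum_jc_{m,j}z^{jm}G_{m-1}^j+e_mF_{m-1}\Big].\tag{9}$$

*Part (a).* The terms with $\xi_m$ have mean zero, and those with $e_m$ contribute $O(N^{-1/2}|F_N|)$. The mean of the rest is a combination of sums $\sum\omega^md_m$, where
$$\omega\in\{\pm z,\pm z^{-1},z^2,z^{-2}\},\qquad d_m=w_m\mathbf E_NG_{m-1}^j/m.$$
By (8), $|d_m|\le C|F_N|/N$ and $|d_{m+1}-d_m|\le C|F_N|/N^2$. Since $|1-\omega|\ge|\sin\theta|$, summation by parts proves (a).

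*Part (b).* Define
$$V_m=\sum_{j=\pm1,\pm2}\ \sum_{k\in\mathbb Z}\ \max_{N\le i<m}|\hat G_i^j(k)|^2,\qquad V=V_{N'}.$$
Split the increments of $G^j$ into martingale differences and conditional means. Apply Doob's inequality to each Fourier coefficient of the martingale part, and the triangle inequality to the other part. Parseval's identity and (8) give
$$\mathbf E_NV\le C\|F_N\|_2^2.\tag{10}$$
The same splitting shows that
$$\mathbf E_N\Big\|\sum_mw_me_mF_{m-1}\Big\|_2^2\le C\big(N\cdot N^{-2}+(N\cdot N^{-3/2})^2\big)\|F_N\|_2^2\le CN^{-1}\|F_N\|_2^2.$$
For fixed $t$ and $j$, the indices $t-jm$ are distinct, so
$$\sum_m|\hat G_{m-1}^j(t-jm)|^2\le V.\tag{11}$$
By Cauchy–Schwarz, every Fourier coefficient of the sum of the terms with $c_{m,j}$ in (9) is at most $C\sqrt{V/N}$.

These two groups of terms therefore satisfy the bounds in both (b) and (c). It remains to estimate the martingale sums
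$$X_t=\sum_mw_m\xi_m\hat G_{m-1}^j(t-jm),\qquad j=\pm1.$$
By (11), $\mathbf E_N|X_0|^2\le C\,\mathbf E_NV/N$. This proves (b).

*Part (c).* We use the Burkholder–Rosenthal inequality [16]: for martingale differences $d_m$ and $\nu\ge2$,
$$\mathbf E\Big|\sum d_m\Big|^\nu\le(C\nu)^\nu\Big[\mathbf E\Big(\sum\mathbf E_{m-1}|d_m|^2\Big)^{\nu/2}+\sum\mathbf E|d_m|^\nu\Big].$$
For $y>0$, let $X_t^y$ be the sum $X_t$ restricted to the indices $m$ with $V_m\le y^2$. This condition is determined by $r_1,\dots,r_{m-1}$. Let $v_t$ be the sum in (11) restricted in the same way. Since $V_m$ is nondecreasing,
$$v_t\le\min(V,y^2),\qquad \sum_tv_t\le N\min(V,y^2).$$
Take $\nu=4+\log N$, so that $N^{1/\nu}\le\mathrm e$. By (2),
$$\mathbf E_N\sup_t|X_t^y|^\nu\le\Big(\frac{C\nu^{3/2}}{\sqrt N}\Big)^\nu\,\mathbf E_N\sum_tv_t^{\nu/2}\le B^\nu\,\mathbf E_N\min(\sqrt V,y)^\nu,$$
where $B=C\nu^{3/2}N^{-1/2}$. Hence, conditionally on $r_1,\dots,r_N$,
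$$\mathbf P\{\sup_t|X_t|>By\}\le\mathbf P\{\sqrt V>y\}+\mathbf E_N\min(\sqrt V/y,1)^\nu.$$
Integration against $2y\,dy$ gives $\mathbf E_N\sup_t|X_t|^2\le3B^2\,\mathbf E_NV$. Now (c) follows from (10). ∎

We apply the lemma to the factors in (7).

**Lemma 2.3.** *For $1\le l\le m$,*
$$\bar{\mathbf E}\big(\|Q_{l,m}\|_2^2+\|R_{l,m}\|_2^2\big)\le C\frac ml\log2m,\qquad \bar{\mathbf E}\|q_m\|_2^2\le Cm\log2m,\tag{12}$$
$$\bar{\mathbf E}\|p_{l-1}/q_m\|_*^2\le C\frac{\kappa^2}l\log^52m,\qquad \bar{\mathbf E}\|q_m\|_*^2\le C\log^62m.\tag{13}$$

*Proof.* The vector $(r_l,1)$ is a convex combination of $(1,1)$ and $(-1,1)$. A solution $(Q_i,R_i)$ started at time $l$ from either of these has $|Q_i|=|R_i|$ on the circle. It obeys (4) with $b_i=zR_{i-1}/Q_{i-1}$.

Fix $z=\mathrm e^{i\theta}$ and put $M=\min\{m,\max(l,m_0,\lceil1/|\sin\theta|\rceil)\}$. The steps with $i\le m_0$ increase $|Q_i|$ by a bounded factor. For the other steps up to $M$, use
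$$\mathbf E_{i-1}|1+r_ib_i|^2\le1+2\mathbf Er_i+\mathbf Er_i^2.$$
By (2), $\bar{\mathbf E}|Q_M|^2\le C(M/l)^2$. After time $M$, use Lemma 2.2(a) with $\alpha=\beta=1$ on successive doubling blocks. The errors are summable, so
$$\bar{\mathbf E}|Q_m(z)|^2\le C\Big(\frac Ml\Big)^2\frac mM\le C\frac ml\min\Big\{m,\frac1{|\sin\theta|}\Big\}.$$
Integration gives the first bound in (12). The same computation gives the second.

Next put $y_m=(\bar{\mathbf E}\|p_m/q_m\|_*^2)^{1/2}\le1$. For $m>2m_0$, apply Lemma 2.2(c) to $F_m=\bar q_m/q_m=z^{-m}p_m/q_m$, with $(\alpha,\beta)=(-1,1)$ and $N=\lceil m/2\rceil$. This gives
$$my_m\le Ny_N+C\sqrt m\log^{3/2}m.$$
Iterating, we obtain $y_m\le Cm^{-1/2}\log^{3/2}2m$.

Now take $F_N=p_{l-1}/q_N$, with $(\alpha,\beta)=(-1,0)$. By (3) and (5), $\bar{\mathbf E}\|F_N\|_2^2\le C\kappa^2N/l$. This settles the case $m\le m_0$. Otherwise start at $N=\max(l-1,m_0)$. The bound for $y_{l-1}$, or (5) if $l-1<m_0$, shows that at this point
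$$(\bar{\mathbf E}\|F_N\|_*^2)^{1/2}\le C\kappa l^{-1/2}\log^{3/2}2m.$$
By Lemma 2.2(c), each of the $O(\log2m)$ doubling blocks adds at most a quantity of the same size. This proves the first bound in (13).

For the second, take $F_N=q_N$ and $(\alpha,\beta)=(1,0)$, starting at $m_0$. By (12), each block adds at most $C\log^22m$. ∎

### 2.4. High orders: The effect of the stability margin

For $\rho<1$, the steps far beyond $L$ hardly change the peak. Put
$$\tau=\sqrt\rho,\qquad N_*=m_0\lceil L\rceil^3,\qquad n'=\min(n,N_*),\qquad \Lambda=\log N_*\le C\log L.$$

**Lemma 2.4.** *For $1\le l\le n'$, we have $\bar{\mathbf E}\|Q_{l,n'}\|_{2,\tau}^2\le C\Lambda^2L/l$.*

*Proof.* If $n'\le\lceil m_0\Lambda L\rceil$, use (12). Otherwise $n>L$, so $\rho=1-1/L$. Put
$$m_1=\max(l,\lceil m_0\Lambda L\rceil),\qquad u_i=\bar{\mathbf E}\|Q_{l,i}\|_{2,\tau}^2,\qquad v_i=\bar{\mathbf E}\|R_{l,i}\|_{2,\tau}^2.$$
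For $i>m_1$, expand the squares in the recursion. By (2), each cross term is at most $2\sqrt{u_{i-1}v_{i-1}}/i$. Hence
$$u_i\le\Big(1+\frac1{\Lambda i}\Big)u_{i-1}+\frac{2\Lambda}iv_{i-1},\qquad v_i\le\Big(1-\frac1{2L}\Big)v_{i-1}+\frac2iu_{i-1}.$$
Therefore $U_i=u_i+4\Lambda Lv_i/i$ satisfies
$$U_i\le\Big(1+\frac1{\Lambda i}+\frac{8\Lambda L}{i^2}\Big)U_{i-1}.$$
The product of these factors over $m_1<i\le N_*$ is bounded. If $m_1=l$, then $U_{m_1}=\mathbf Er_l^2+4\Lambda L/l\le5\Lambda L/l$. If $m_1>l$, then (12) gives $U_{m_1}\le C\Lambda^2L/l$. ∎

**Lemma 2.5.** *Let $n>N\ge\max(L,m_0)$ and $g=q_n/q_N$, with $\log g(0)=0$.*

*(a) For $|z|\le\rho^{1/4}$, we have $\mathbf E_N|\log g(z)|^2\le CL/N$.*

*(b) If $N=N_*$, then $\mathbf E_N\|g^{\pm1}\|_{1,\tau}^2\le C$.*

*Proof.* (a) Here $\rho=1-1/L$, so $1-|z|\ge1/(4L)$. Use the identity
$$\Big|\frac{b+r}{1+rb}\Big|^2=1-\frac{(1-|b|^2)(1-r^2)}{|1+rb|^2}.$$
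Together with (2)–(4), it gives $\mathbf E_{m-1}|b_{m+1}|^2\le|z|^2(|b_m|^2+C/m)$. For $N<i<m$ we have $1/i\le(1+(m-i)/L)/m$. Iteration therefore yields
$$\mathbf E_N|b_m|^2\le|z|^{2(m-N)}+CL/m.$$
The $m$th term of $\log g=\sum_{N<m\le n}\log(1+r_mb_m)$ has conditional mean $O(|b_m|/m)$ and conditional second moment $O(|b_m|^2/m)$. Consequently,
$$\mathbf E_N|\log g|^2\le C\sum_{m>N}\frac{\mathbf E_N|b_m|^2}m+C\Big(\sum_{m>N}\frac{(\mathbf E_N|b_m|^2)^{1/2}}m\Big)^2\le\frac{CL}N.$$

(b) Taylor's formula gives $\mathbf E_{m-1}|1+r_mb_m|^{\pm8}\le\exp(C|b_m|/m)$. Put $\Sigma=\sum_{N<m\le n}|b_m|/m$. Successive conditioning gives $\mathbf E_N(|g|^{\pm8}\mathrm e^{-C\Sigma})\le1$. By Cauchy–Schwarz,
$$\mathbf E_N|g|^{\pm4}\le(\mathbf E_N\mathrm e^{C\Sigma})^{1/2}.$$
By (4), $|b_{m+1}|\le|z|(|b_m|+|r_m|)$, and so
$$\Sigma\le4L\Big(\frac1N+\sum_{i>N}\frac{|r_i|}i\Big).$$
Independence gives $\mathbf E_N\mathrm e^{C\Sigma}\le C\prod_{i>N}(1+CLi^{-3/2})\le C$.

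Since $|g^{\pm1}-1|^2\le2|\log g|\max(1,|g|^{\pm2})$, part (a) now gives
$$\mathbf E_N|g^{\pm1}-1|^2\le C\sqrt{L/N}\le C/L.$$
Integrate over $|z|=\rho^{1/4}$ and use $\|F\|_{1,\tau}^2\le2L\|F\|_{2,\rho^{1/4}}^2$, which follows from Cauchy–Schwarz. ∎

### 2.5. Upper bounds on peak

For a double series $K=\sum K_{j,t}z^jw^t$, put
$$[K]=\sup_t\ \tau^t\Big(\sum_j|K_{j,t}|^2\tau^{2j}\Big)^{1/2}.$$
Multiplication by $f(z)$ or $f(w)$ increases this norm by a factor of at most $\|f\|_{1,\tau}$. By (7), (13), Lemma 2.4 and Cauchy–Schwarz,
$$\bar{\mathbf E}[K_{n'}]\le\sum_{l\le n'}\bar{\mathbf E}\big(\|Q_{l,n'}\|_{2,\tau}\|p_{l-1}/q_{n'}\|_*\big)\le C\kappa\sqrt L\,\Lambda^{7/2}\sum_{l\le n'}\frac1l.$$
If $n>n'$, put $g=q_n/q_{n'}$. Then
$$K_n=\frac{g(z)}{g(w)}K_{n'}+\frac1{g(w)}\,\frac{g(z)-g(w)}{z-w},$$
so $[K_n]\le\|g\|_{1,\tau}\|g^{-1}\|_{1,\tau}([K_{n'}]+2)$. By Lemma 2.5(b) and $\mathbf E\kappa<\infty$, in all cases
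$$\mathbf E[K_n]\le C\sqrt L\log^{9/2}L.\tag{14}$$
In the same way, (13) and Lemma 2.5(b) give
$$\mathbf E\max_j|a_j|\le C\log^3L,\qquad \mathbf E\sup_t\tau^t|h_t|\le C\log^{5/2}L,\quad\text{where }\frac1{q_n(z)}=\sum_th_tz^t.\tag{15}$$

Since $\sum_{j<n}\rho^j\le L$, formula (6) and Cauchy–Schwarz give $\eta\le\sqrt L\,[K_n]$. The upper bounds in Theorem 2.1(a) follow from (14) and Markov's inequality.

For $x^{(0)}=(0,\dots,0,1)$, the solution is $x_{n-1+t}=\rho^th_t$. Thus (15) proves part (c).

For part (b), put $s_t^2=\sum_j\rho^{2(j+t+1)}K_{j,t}^2$, so that $s_t^2\le\rho^t[K_n]^2$. If $L=1/(1-\rho)$, then $\sum s_t^2\le L[K_n]^2$. If $L=n$, then (3), (5), (7) and (12) give $\mathbf E(\sum s_t^2)^{1/2}\le Cn\log^{3/2}n$. Hence, with probability tending to one,
$$\sup_ts_t\le s:=\sqrt L\log^5L,\qquad \sum_ts_t^2\le L^3.$$
Fix such an equation and put $y=s\log L$. For large $L$, the function $v\mapsto v^{-1}\mathrm e^{-y^2/(2v)}$ increases on $(0,s^2]$. Hoeffding's inequality for the random initial conditions gives
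$$\mathbf P\{\eta(x^{(0)})>y\}\le2\sum_t\mathrm e^{-y^2/(2s_t^2)}\le2L^3s^{-2}\mathrm e^{-(\log L)^2/2}\to0.$$
This is the upper bound in (b).

### 2.6. Lower bounds on peak

We show that the coefficients themselves are typically large. The mean of $\|q_N\|_2^2$ does not suffice for this, because it could come from rare large values. We therefore discard the points of the circle at which $|q_m|$ grows too fast.

**Lemma 2.6.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sufficiently large $N$,*
$$\mathbf P\{\|q_N\|_2^2\ge c_\varepsilon N/\log N\}\ge1-\varepsilon.$$

*Proof.* Fix a large integer $M\ge m_0$; the constants $C$ below do not depend on it. For $N>M$, put $N_j=2^jM$ for $0\le j<J$ and $N_J=N$, where $N_{J-1}<N\le2N_{J-1}$. Integrals are taken with respect to the uniform probability measure on the arc $I=\{\mathrm e^{i\theta}:\pi/4\le\theta\le3\pi/4\}$. Define
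$$W_j=\frac M{N_j}\Big|\frac{q_{N_j}}{q_M}\Big|^2,\qquad Y_j=\frac{W_j}{N_j},\qquad I_j=\{z\in I:\ Y_0,\dots,Y_j\le1\}.$$
By Lemma 2.2(a), $\mathbf EW_j\le C$ on $I$. Hence the numbers $A_j(u)=\mathbf E\int_{I_j}W_jY_j^u$ satisfy
$$A_j(1)\le A_j(\tfrac12)\le A_j(0)\le C,\qquad A_j(-\tfrac14)\le CN_j^{1/4}.\tag{16}$$

Consider the entire function
$$\Delta_j(u)=\int_{I_j}\Big(W_{j+1}Y_{j+1}^u-(N_{j+1}/N_j)^{u^2}W_jY_j^u\Big).$$
Apply Lemma 2.2 to $F_{N_j}=\mathbf 1_{I_j}W_jY_j^u$ with $\alpha=\beta=1+u$, $|u|\le1$. Then
$$\mathbf 1_{I_j}W_{j+1}Y_{j+1}^u=(N_{j+1}/N_j)^{-1-2u}F_{N_{j+1}},$$
and $(1+u)^2-1-2u=u^2$. Parts (a) and (b) of the lemma give
$$|\mathbf E_{N_j}\Delta_j(u)|\le\frac C{\sqrt{N_j}}\int_{I_j}W_jY_j^{\operatorname{Re}u},\qquad \mathbf E|\Delta_j(u)|^2\le CA_j(1+2\operatorname{Re}u).\tag{17}$$

We first prove that
$$\sum_{j<J}A_j(\tfrac12)\le C.\tag{18}$$
Let $k_j=\mathbf E\int_{I_j\setminus I_{j+1}}W_{j+1}$ be the mean discarded mass. By (17) with $u=0$,
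$$k_j\le A_j(0)-A_{j+1}(0)+CN_j^{-1/2},$$
so $\sum k_j\le C$. For $j\le J-2$ we have $N_{j+1}/N_j=2$. If $M$ is large, (17) with $u=1/2$ and $u=1$ gives
$$\mathbf E\int_{I_j}W_{j+1}Y_{j+1}^{1/2}\ge1.1A_j(\tfrac12),\qquad \mathbf E\int_{I_j}W_{j+1}Y_{j+1}\le3A_j(\tfrac12).$$
On $I_j\setminus I_{j+1}$, use the inequality $Y^{1/2}\le15+Y/60$. We obtain
$$1.1A_j(\tfrac12)\le A_{j+1}(\tfrac12)+15k_j+0.05A_j(\tfrac12).$$
Summing over $j\le J-2$ and using (16) proves (18).

Now put $D_j=\int_{I_j}W_j\log(1/Y_j)$, so that $D_0=\log M$. At the discarded points $\log(1/Y_{j+1})$ is negative, and therefore
$$D_{j+1}\ge D_j-\Delta_j'(0).$$
Cauchy's formula on the circle $|u|=1/4$, together with (16) and (17), gives
$$\mathbf E|\Delta_j'(0)|^2\le CA_j(\tfrac12),\qquad \mathbf E\big|\mathbf E_{N_j}\Delta_j'(0)\big|\le CN_j^{-1/4}.$$
Split $\sum_j\Delta_j'(0)$ into a martingale and a sum of conditional means. By (18), $\mathbf E|\sum_j\Delta_j'(0)|\le C$. Hence
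$$\mathbf P\{D_J<1\}\le C/\log M.$$
Choose $M$ so that this is at most $\varepsilon/2$.

For $W>0$ we have $W\log(N/W)\le2W\log N+1/N$. Thus $D_J\ge1$ implies $\int_IW_J\ge1/(4\log N)$, and then
$$\|q_N\|_2^2\ge\frac N{16M\log N}\min_{|z|=1}|q_M(z)|^2.$$
The minimum is a strictly positive random variable that does not depend on $N$. It exceeds a suitable positive constant with probability at least $1-\varepsilon/2$. ∎

To finish the proof of Theorem 2.1, let $L$ be large and take $N=\lceil L\rceil\le n$. Since $\rho\ge1-1/L$,
$$\|q_N\|_{2,\rho}\ge\rho^N\|q_N\|_2\ge\|q_N\|_2/8.$$
Suppose that $n>N$, and consider the points of the circle $|z|=\rho$ where $|\log(q_n/q_N)|>y$. By Lemma 2.5(a), the expected fraction of the integral of $|q_N|^2$ carried by these points is at most $C/y^2$. So, with probability at least $1-2C/y^2$,
$$\|q_n\|_{2,\rho}^2\ge\tfrac12\mathrm e^{-2y}\|q_N\|_{2,\rho}^2.$$
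Now $\|q_n\|_{2,\rho}^2=1+\sum a_j^2$. By Lemma 2.6, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $L$,
$$\mathbf P\Big\{\sum a_j^2\ge c_\varepsilon L/\log L\Big\}\ge1-\varepsilon.\tag{19}$$

Choosing the signs of the initial conditions to maximize $|x_n|$ gives
$$\eta\ge\sum|a_j|\ge\frac{\sum a_j^2}{\max|a_j|}.$$
By (15) and (19), the last quantity is at least $c'_\varepsilon L\log^{-4}L$ with probability at least $1-2\varepsilon$. Since $\varepsilon$ is arbitrary, the lower bound in (a) follows.

In (b), given $a$, the variable $x_n=-\sum a_jx_{n-j}$ has a log-concave density and variance $\frac13\sum a_j^2$. A log-concave density on the line is bounded by the reciprocal of its standard deviation. By (19),
$$\mathbf P\{|x_n|<\sqrt L/\log L\}\le\varepsilon+C(c_\varepsilon\log L)^{-1/2}.$$
This completes the proof of Theorem 2.1. ∎

### 2.7. Bounded-error autoregression

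Replace the right-hand side of (1) by a disturbance $v_k$ with $|v_k|\le\varepsilon$. Let $\eta_\varepsilon$ be the supremum of $|x_k|$ over all $k\ge n$, all such disturbances, and all $\|x^{(0)}\|_\infty\le1$.

**Corollary 2.7.** *If $1/2\le\rho<1$, then*
$$\mathbf E\,\eta_\varepsilon\le CL\log^{9/2}L+\frac{C\varepsilon}{1-\rho}\log^{5/2}L.$$

*Proof.* By superposition, $\eta_\varepsilon\le\eta+\varepsilon\sum_t\rho^t|h_t|$. The sum is at most $(1-\tau)^{-1}\sup_t\tau^t|h_t|$. Apply Theorem 2.1(a) and (15). ∎

For equal roots the noise term is $\varepsilon(1-\rho)^{-n}$ [1]. On average over $\mathcal S_n(\rho)$ it is, up to logarithms, no larger than for a first-order equation.

## 3. Equations of fixed order

We now fix $n$ and ask how rare very large peaks are. In this section the constants may depend on $n$.

**Theorem 3.1.** *Let $n\ge3$, and let $a$ be uniform on $\mathcal S_n(1)$. For $y\ge2$,*
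$$c\,y^{-3}\log y\le\mathbf P\{\eta>y\}\le C\,y^{-3}\log y.$$
*In particular, the peak has finite variance and infinite third moment.*

*Proof.* Put
$$H=\sup_{1<|z|\le2}\frac{|z|-1}{|p(z)|}.$$
The expansion $1/p(z)=\sum h_tz^{-t-n}$ gives $H\le\max(1,\eta)$. The Kreiss matrix theorem [17] states that, in the spectral norm,
$$\sup_k\|A^k\|\le\mathrm en\sup_{|z|>1}(|z|-1)\|(zI-A)^{-1}\|.$$
The companion matrix has entries bounded by $2^n$, so Cramer's rule gives $\eta\le C(1+H)$. It therefore suffices to estimate $\mathbf P\{H>y\}$ for large $y$.

*Upper bound.* Suppose that $|p(z)|<(|z|-1)/y$ with $1<|z|\le2$. By conjugation and the symmetry $p(z)\mapsto(-1)^np(-z)$, it suffices to consider $0\le\arg z\le\pi/2$. Choose a power of two $\delta$ with $|z|-1\le\delta<2(|z|-1)$. Let $\theta$ be the least multiple of $\delta$ exceeding $\arg z$, and put $\zeta=\mathrm e^{i\theta}$. Then $\delta\le\theta\le\pi/2+1$, so $\sin\theta\ge c\theta$.

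All roots are at distance at least $|z|-1$ from $z$. Hence $|p|\le6^n|p(z)|$ on the disc of radius $\delta$ about $\zeta$, and
$$|p(\zeta)|\le C\delta/y,\qquad |p'(\zeta)|\le C/y.\tag{20}$$
Write
$$p(\lambda)=c_0+c_1(\lambda-\cos\theta)+(\lambda-\zeta)(\lambda-\bar\zeta)\tilde p(\lambda),$$
where $\tilde p$ is real and monic of degree $n-2\ge1$. For fixed $\theta$ this change of coefficients preserves volume, and the new coordinates are bounded. Conditions (20) imply
$$|c_0|\le\frac{C\delta}y,\qquad |c_1|\le\frac{C\delta}{y\theta},\qquad |\tilde p(\zeta)|\le\frac C{y\theta}.$$
The last inequality confines the constant term of $\tilde p$ to an interval of length $C/(y\theta)$ once its other coefficients are fixed. So (20) has probability at most
$$\frac{C\delta^2}{y^2\theta}\min\Big(1,\frac1{y\theta}\Big).$$
For each power of two $\Theta\in[\delta,2]$, there are $\Theta/\delta$ multiples of $\delta$ in $[\Theta,2\Theta)$. Summing over these, and then over $\delta$ and $\Theta$, gives
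$$\mathbf P\{H>y\}\le Cy^{-2}\sum_\Theta\min(\Theta,1/y)\le Cy^{-3}\log y.$$

*Lower bound.* Let $5\delta\le d\le1/4$. Consider the polynomials with three real roots $1-d_1$, $1-d_2$, $1-d_3$, where
$$d_1\in(\delta,2\delta),\qquad d_2\in(3\delta,4\delta),\qquad d_3\in(d,2d),$$
and with all other roots in the disc $|\lambda|<1/4$. Parametrize them by the three roots and the coefficients of the remaining factor. The Jacobian is the Vandermonde determinant of the three roots times the values of that factor at them, so its modulus is at least $c\delta d^2$. The set therefore has volume at least $c(\delta d)^3$.

Evaluation at $z=1+\delta$ gives $H\ge c/(\delta d)$ on this set. Choose $\delta=c'/(yd)$, with $c'$ small enough that $H>y$. As $d$ ranges over the powers of two between $Cy^{-1/2}$ and $1/4$, we obtain at least $c\log y$ disjoint sets, each of volume at least $cy^{-3}$. ∎

## 4. Conclusions and future research

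For uniformly distributed stable coefficients, the typical peak is $\min\{n,1/(1-\rho)\}$ up to logarithms, whereas the worst one is at least exponential in $n$. Several questions remain open.

First, we have not determined the logarithmic factors, and we expect them to be absent.

**Typical-case Conjecture.** In the setting of Theorem 2.1, both $\eta/L$ and $L/\eta$ are bounded in probability, uniformly in $n$ and $\rho$.

The reason is only heuristic. By analogy with [10], each of $q_n$ and $1/q_n$ should lose a factor $(\log L)^{1/4}$, while the maximum over time should gain a factor $(\log L)^{1/2}$.

Second, Theorem 2.1(c) and Corollary 2.7 give only upper bounds, and the exact orders of those quantities remain to be found.

Third, it would be useful to treat other distributions and vector equations. Identity (7) is deterministic, so it is available for any law of the reflection coefficients.
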